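\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\xp}{\bm p}
\newcommand{\xw}{\bm w}
\newcommand{\xa}{\bm a}
\newcommand{\xo}{\bm o}
\newcommand{\xg}{\bm g}
\newcommand{\xzero}{\bm 0}

\begin{document}
\title{A tight asymptotic ratio of supply-independent list scheduling on a single machine with a non-renewable resource and arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers total weighted completion time on a single machine with a non-renewable resource, when the job order must be fixed without knowledge of the supplies. If weights are proportional to resource requirements, the order of Hashimoto and Mizuno is within a factor 3 of the optimum for every supply plan. We show that for arbitrary weights no factor below an explicit constant $\rho=4.7610\ldots$ can be guaranteed, even with unit processing times and at most two supplies. This improves the lower bound 4 known from zero processing times. We also construct an order that attains $\rho$ up to an additive term $O(\sum_j w_jp_j)$, and no term of this form permits a smaller factor. For unit processing times, if no job has more than $1/450$ of the total weight, the best factor is exactly $\rho$ with no additive term. For randomized orders we prove the lower bound $17/5$.
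\end{abstract}

\section{Introduction}
This paper determines how far the list scheduling guarantee of \cite{HM22} extends beyond proportional weights. They study the single-machine scheduling problem with a non-renewable resource (NR-SSP), and give a 3-approximation algorithm when the weight of every job equals its resource requirement. Their ordering step never reads the supplies, so one list serves all supply plans. This is useful when a production sequence has to be announced before deliveries are known. We prove that, for arbitrary weights, no list with this property can guarantee the factor 3, even with randomization. For deterministic lists we find the constant that asymptotically replaces it.

In NR-SSP, a machine processes the jobs of $N=\{1,\dots,n\}$ one at a time and without preemption. Job $j$ takes time $p_j>0$, has weight $w_j>0$, and removes $a_j>0$ units from a stock when it starts. A \emph{supply plan} adds $b_i>0$ units to the initially empty stock at time $u_i$, where $0\le u_1<\dots<u_q$ and $\sum_i b_i=\sum_j a_j$. The stock must never be negative, so the completion times $C_j$ have to satisfy
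\[
 \sum_{j:\,C_j-p_j\le t}a_j\le\sum_{i:\,u_i\le t}b_i\qquad(t\ge0).
\]
The cost of a schedule is $\sum_j w_jC_j$. In the usual three-field notation the problem is $1|nr=1|\sum w_jC_j$.

We call an order $\alpha$-universal if, for every supply plan, its list schedule costs at most $\alpha$ times the optimum for that plan. Our constant is
\begin{equation}\label{eq:minmax}
 \rho=\min_{r>1,\ \xi>0}\ \max\left\{\xi+\frac{r^2}{r-1},\ 1+\frac{r}{\xi\ln r}\right\}=4.7610\ldots.
\end{equation}
For every $\alpha<\rho$ we construct unit-time jobs that have no $\alpha$-universal order. Conversely, every job set has an order whose cost is at most $\rho$ times the optimum plus $O(\sum_jw_jp_j)$. The extra term is negligible when processing times are small compared with the weighted mean completion time. The lower bound holds even if such a term is allowed, and this is the sense in which $\rho$ is the tight \emph{asymptotic} ratio. For unit-time jobs, none of which has more than $1/450$ of the total weight, the term can be dropped. For unrestricted job sets and no additive term, we only locate the best ratio between $\rho$ and $8.4$. Our lower bounds concern fixed orders. They do not apply to algorithms that know the supplies or reorder the jobs as supplies arrive.

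We now review the universal orders known for special cases. \cite{GK19} obtain the ratio 2 when $w_j=p_j=a_j$. \cite{GK20} obtain the ratio 3 when $p_j=1$ and $w_j=a_j$, and \cite{HM21} lower the ratio of the same list to 2. \cite{BKO} show that the shortest processing time order has ratio $3/2$ when $w_j=a_j=1$. The ratio 3 of \cite{HM22} requires only $w_j=a_j$.

The closest result for arbitrary weights is also due to \cite{BKO}. For zero processing times and unknown supply times, they give a $(4+\epsilon)$-approximation and show that $4-\epsilon$ is impossible. As far as we know, 4 has remained the best lower bound for universal orders in NR-SSP. When the supplies are known, \cite{Kis15} gives an FPTAS for $q=2$, and \cite{BKO} give a PTAS for zero processing times.

Universal orders have been studied for other kinds of uncertainty. \cite{Eps12} consider a machine of unknown varying speed, and show that the best deterministic and randomized ratios are 4 and $e$. These are also the ratios of online bidding \citep{CKNY}. Our examples show that NR-SSP is strictly harder in both settings. The reason is that two kinds of jobs compete for the end of the list: those with a large requirement per unit weight, and those with a long processing time per unit weight.

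\section{An algorithm for NR-SSP}
An instance $S$ consists of a job set $(\xp,\xw,\xa)$ and a supply plan. For $U\subseteq N$ we write $w(U)=\sum_{j\in U}w_j$ and $a(U)=\sum_{j\in U}a_j$. We also write $x^+=\max\{x,0\}$. The list schedule of an order $\xo=(o(1),\dots,o(n))$ is given by $C_{o(0)}=0$ and
\[
 C_{o(i)}=\min\Big\{t\ge C_{o(i-1)}\ \Big|\ \sum_{l\le i}a_{o(l)}\le\sum_{l:\,u_l\le t}b_l\Big\}+p_{o(i)} .
\]
Its cost is denoted by $f^{\xo}(S)$, and the optimal cost by $f^*(S)$.

\begin{defi}
An order $\xo$ of a job set is \emph{$\alpha$-universal} if $f^{\xo}(S)\le\alpha f^*(S)$ for every instance $S$ with this job set.
\end{defi}

We fix constants $r$ and $\xi$ satisfying
\begin{align}
 \xi+\frac{r^2}{r-1}&=1+\frac{r}{\xi\ln r},\label{eq:c1}\\
 1+\frac{r^2(r-2)}{\xi(r-1)^2}&=\frac1{\ln r},\label{eq:c2}
\end{align}
and define $\rho$ as the common value in \eqref{eq:c1}. Formula \eqref{eq:minmax} is verified in Section \ref{sec:aux}. To see that the constants exist, note that \eqref{eq:c1} has a unique positive root $\xi(r)$, which is continuous and decreasing on $[2,e]$. With $\xi=\xi(r)$, the two sides of \eqref{eq:c2} are $1.3697\ldots$ and $1.3699\ldots$ at $r=2.075$, and $1.3701\ldots$ and $1.3698\ldots$ at $r=2.0751$. We take a solution between these points, so
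\[
 r=2.0750\ldots,\qquad \xi=0.755\ldots,\qquad \rho=4.7610\ldots.
\]
In particular,
\begin{equation}\label{eq:num}
 2.07<r<2.08,\quad \rho<4.8,\quad \xi<0.8<(r-1)\xi,\quad r\xi<1.575.
\end{equation}

For the algorithm, index the jobs by the rule of \cite{Smith}, so that $p_1/w_1\le\dots\le p_n/w_n$, and put
\[
 W_j=\sum_{i=j}^nw_i,\qquad \tau=\frac{p_1}{w_1},\qquad p'_j=p_j-\tau w_j\ge0 .
\]
Given $\beta_0>0$, define for every integer $k$
\[
 \beta_k=r^k\beta_0,\qquad B_k=\sum_{i\le k}\beta_i=\frac{r\beta_k}{r-1},\qquad Z_k=\{j\in N\mid W_j\le\xi\beta_k\},
\]
and let $\kappa(j)=\min\{k\mid j\in Z_k\}$. Thus $Z_k$ is a final segment of Smith's order, and $w(Z_k)\le\xi\beta_k$.

Algorithm \ref{alg} builds the list backwards, as do the greedy algorithms of \cite{BKO} and \cite{HM22}. The use of knapsacks with geometrically growing capacities, and the averaging over their offset, are taken from \cite{Eps12}. We interleave these knapsacks with the sets $Z_k$.

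\begin{algorithm}[ht]
\caption{A supply-independent ordering algorithm}\label{alg}
\begin{algorithmic}[1]
\Require a job set $(\xp,\xw,\xa)$ indexed by Smith's rule
\Ensure an order $\xo$
\State choose $\beta_0\in\{W_1/\xi,\dots,W_n/\xi\}$ minimizing $\sum_jp'_jB_{\kappa(j)}$
\State $k\gets\max\{i\mid\beta_i<\min_jw_j\}$, \ $F_k\gets\emptyset$, \ $\xo\gets$ the empty list
\While{$F_k\ne N$}
\State $k\gets k+1$
\State choose $K_k\subseteq N\setminus F_{k-1}$ maximizing $a(K_k)$ subject to $w(K_k)\le\beta_k$\label{line:knap}
\State $F_k\gets F_{k-1}\cup K_k\cup Z_{k-1}$
\State put $D_k=F_k\setminus F_{k-1}$ at the front of $\xo$, in increasing index order
\EndWhile
\end{algorithmic}
\end{algorithm}

For indices below those of the loop we set $F_k=\emptyset$, and for indices above them we set $F_k=N$. In both cases $K_k=D_k=\emptyset$. For every integer $k$, the set $F_k$ is then a final segment of $\xo$ that contains $Z_{k-1}$, and
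\begin{equation}\label{eq:knap}
 U\subseteq N\setminus F_{k-1}\ \text{ and }\ w(U)\le\beta_k\quad\Longrightarrow\quad a(U)\le a(D_k).
\end{equation}

\section{Main results}
We state all results here and prove them in Sections \ref{sec:aux}--\ref{sec:lower}.

\begin{thm}\label{thm:lower}
Let $\alpha<\rho$, $c\ge0$ and $\eta>0$. There is a job set with $p_j=1$ and $w_j\le\eta\,w(N)$ for all $j$ such that, for every order $\xo$, some supply plan with $q\le2$ gives
\[
 f^{\xo}(S)>\alpha f^*(S)+c\sum_jw_jp_j .
\]
\end{thm}

\begin{thm}\label{thm:upper}
For every job set and every supply plan, the order $\xo$ of Algorithm \ref{alg} satisfies $f^{\xo}(S)\le2\rho f^*(S)$ and
\begin{equation}\label{eq:upper}
 f^{\xo}(S)\le\rho f^*(S)+80\rho\sum_jw_jp_j-\frac{\rho-3}{2}\,\tau\,w(N)^2 .
\end{equation}
For every $\epsilon>0$, a variant of the algorithm satisfies both bounds up to a factor $1+\epsilon$. It uses a number of real arithmetic operations polynomial in $n$, $1/\epsilon$ and $\log(w(N)/\min_jw_j)$.
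\end{thm}

\begin{thm}\label{thm:unit}
Consider the job sets with $p_j=1$ and $w_j\le w(N)/450$ for all $j$. The smallest $\alpha$ such that each of them has an $\alpha$-universal order is $\rho$.
\end{thm}

\begin{thm}\label{thm:random}
Let $\alpha<17/5$ and $c\ge0$. There is a job set with $p_j=1$ for all $j$ such that, for every probability distribution on its orders, some supply plan with $q\le2$ gives
\[
 \mathbb E[f^{\xo}(S)]>\alpha f^*(S)+c\sum_jw_jp_j .
\]
\end{thm}

Theorems \ref{thm:lower} and \ref{thm:upper} show that $\rho$ is the best asymptotic ratio. Theorem \ref{thm:random} shows that randomization cannot recover the ratio 3. We do not claim that $17/5$ is tight, and we have not optimized the numbers 80 and 450.

The proof of Theorem \ref{thm:upper} rests on two theorems about the output of Algorithm \ref{alg}. The first one explains the two sides of \eqref{eq:c1}.

\begin{thm}\label{thm:size}
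\begin{itemize}
\item[(i)] $w(F_k)\le\rho\beta_{k-1}$ for every $k$.
\item[(ii)] If $j\in D_k$, then $k-1\le\kappa(j)$, and the jobs $i<j$ that follow $j$ in $\xo$ have total weight at most $B_{k-1}$.
\item[(iii)] $\sum_jp'_jB_{\kappa(j)}\le(\rho-1)\sum_jp'_jW_j$.
\end{itemize}
\end{thm}

The second one says that a set requiring more resource than $F_k$ is heavy, and stays heavy after a substantial amount of light jobs is deleted. It is what keeps the two sides of \eqref{eq:c1} from adding up in \eqref{eq:upper}.

\begin{thm}\label{thm:cover}
Let $U\subseteq N$ satisfy $a(U)>a(F_k)$.
\begin{itemize}
\item[(i)] $w(U)>\beta_k$.
\item[(ii)] If every job of $L\subseteq U$ has weight at most $\beta_k/50$, then
\[
 w(U\setminus L)>\beta_k-(w(L)-0.8\beta_k)^+ .
\]
\end{itemize}
\end{thm}

The proof of Theorem \ref{thm:lower} uses an inequality for sequences.

\begin{thm}\label{thm:seq}
There is an absolute constant $c_0$ with the following property. Let $0<v_0<v_1<\dots<v_m$, $V_k=v_1+\dots+v_k$, and $x_0,\dots,x_{m-1}>0$. If
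\begin{equation}\label{eq:seq}
 V_{k+1}+x_k\le\rho v_k\qquad(0\le k<m),
\end{equation}
then
\[
 \sum_{k=0}^{m-1}\frac{v_{k+1}}{x_k}\ge(\rho-1)\ln\frac{v_m}{v_0}-c_0 .
\]
\end{thm}

\section{Proof of Theorems \ref{thm:size}, \ref{thm:cover}, and \ref{thm:seq}}\label{sec:aux}

\begin{proof}[Proof of Theorem \ref{thm:size}]
(i) Since $F_k\subseteq Z_{k-1}\cup\bigcup_{l\le k}K_l$,
\[
 w(F_k)\le\xi\beta_{k-1}+B_k=\Big(\xi+\frac{r^2}{r-1}\Big)\beta_{k-1}=\rho\beta_{k-1}.
\]

(ii) We have $j\notin F_{k-1}\supseteq Z_{k-2}$, so $\kappa(j)\ge k-1$. A job $i<j$ that follows $j$ belongs to $F_{k-1}$, because $D_k$ is listed in index order. It does not belong to $Z_{k-2}$, because $W_i>W_j$. Hence it lies in $\bigcup_{l\le k-1}K_l$, a set of weight at most $B_{k-1}$.

(iii) Suppose first that $\beta_0=r^\theta$ with $\theta$ uniform on $[0,1)$. For each $j$, the number $\log_r(\xi\beta_{\kappa(j)}/W_j)$ is then uniform on $[0,1)$. Therefore
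\[
 \mathbb E[B_{\kappa(j)}]=\frac r{r-1}\cdot\frac{W_j}{\xi}\cdot\frac{r-1}{\ln r}=(\rho-1)W_j ,
\]
and some $\beta_0$ satisfies (iii). Decrease this $\beta_0$ until $\xi\beta_{\kappa(j)}=W_j$ for some $j$. No $\kappa(j)$ changes and no $B_{\kappa(j)}$ increases. After a shift of the indices, the resulting sequence is one of those compared by the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
(i) If $w(U)\le\beta_k$, then $a(U\setminus F_{k-1})\le a(D_k)$ by \eqref{eq:knap}. This gives $a(U)\le a(F_k)$, a contradiction.

(ii) Suppose that the claim fails. Then $w(U\setminus L)\le\beta_k$ and $w(U)\le1.8\beta_k$. Partition $U\setminus F_{k-6}$ into
\[
 U_k=U\setminus F_{k-1}\quad\text{and}\quad U_l=U\cap D_l\quad(k-5\le l\le k-1).
\]
As long as $U_k$ contains a job of $L$ and one of the other five sets satisfies $w(U_l)\le\beta_l-\beta_k/50$, move that job from $U_k$ to $U_l$.

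At the end, each $U_l$ with $l<k$ is either unchanged, and thus contained in $D_l$, or is a subset of $N\setminus F_{l-1}$ of weight at most $\beta_l$. In both cases $a(U_l)\le a(D_l)$.

If $U_k$ contains no job of $L$, then $w(U_k)\le w(U\setminus L)\le\beta_k$. Otherwise the stopping condition and $r<2.08$ give
\[
 \sum_{l=k-5}^{k-1}w(U_l)>\Big(\sum_{i=1}^5r^{-i}-0.1\Big)\beta_k>0.8\beta_k ,
\]
and again $w(U_k)\le\beta_k$. So $a(U_k)\le a(D_k)$ by \eqref{eq:knap}. Adding these bounds to $a(U\cap F_{k-6})\le a(F_{k-6})$ gives $a(U)\le a(F_k)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
In this proof $O(1)$ is bounded by an absolute constant. By \eqref{eq:seq},
\begin{equation}\label{eq:ratios}
 v_{k-1}<v_k\le V_k\le\rho v_{k-1}\qquad(1\le k\le m).
\end{equation}
The claim is therefore trivial for $m\le2$, and we assume $m\ge3$. Put $d=r^2/(r-1)$, so that $\rho=d+\xi$. We measure the deviation from a geometric sequence by
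\[
 \hat v_k=\ln\frac{v_k}{r^k},\qquad \hat V_k=\ln\frac{(r-1)V_k}{r^{k+1}},\qquad \hat x_k=\ln\frac{x_k}{\xi r^k}.
\]
Let $2\le k\le m-1$. Condition \eqref{eq:seq} and the identity $V_k=v_k+V_{k-1}$ become
\[
 \frac d\rho e^{\hat V_{k+1}}+\frac\xi\rho e^{\hat x_k}\le e^{\hat v_k},\qquad
 \frac{r-1}re^{\hat v_k}+\frac1re^{\hat V_{k-1}}=e^{\hat V_k}.
\]
By convexity of the exponential function,
\[
 d\hat V_{k+1}+\xi\hat x_k\le\rho\hat v_k,\qquad (r-1)\hat v_k+\hat V_{k-1}\le r\hat V_k .
\]
Combining the two inequalities, we get
\[
 \hat v_k-\hat x_k\ge\frac d\xi(\hat V_{k+1}-\hat v_k)
 \ge\frac d\xi\Big(\hat V_{k+1}-\hat V_k-\frac{\hat V_k-\hat V_{k-1}}{r-1}\Big).
\]
Since $v_{k+1}/x_k=(r/\xi)e^{\hat v_{k+1}-\hat x_k}$ and $e^z\ge1+z$, it follows that
\[
 \frac{v_{k+1}}{x_k}\ge\frac r\xi\left[1+(\hat v_{k+1}-\hat v_k)+\frac d\xi\Big(\hat V_{k+1}-\hat V_k-\frac{\hat V_k-\hat V_{k-1}}{r-1}\Big)\right].
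\]
Sum over $k=2,\dots,m-1$. The three differences telescope to $\hat v_m-\hat v_2$, $\hat V_m-\hat V_2$ and $\hat V_{m-1}-\hat V_1$. By \eqref{eq:ratios}, each of these equals $E+O(1)$, where $E=\ln(v_m/v_0)-m\ln r$. Using \eqref{eq:c2} and then \eqref{eq:c1}, we conclude that
\begin{align*}
 \sum_{k=0}^{m-1}\frac{v_{k+1}}{x_k}
 &\ge\frac r\xi\left[m+\Big(1+\frac d\xi\cdot\frac{r-2}{r-1}\Big)E\right]-O(1)\\
 &=\frac r\xi\Big(m+\frac E{\ln r}\Big)-O(1)=(\rho-1)\ln\frac{v_m}{v_0}-O(1).\qedhere
\end{align*}
\end{proof}

Theorem \ref{thm:seq} also gives \eqref{eq:minmax}. Let $\bar r>1$ and $\bar\xi>0$ satisfy $\bar\xi+\bar r^2/(\bar r-1)\le\rho$. Then $v_k=\bar r^k$ and $x_k=\bar\xi\bar r^k$ satisfy \eqref{eq:seq}, and letting $m\to\infty$ yields $1+\bar r/(\bar\xi\ln\bar r)\ge\rho$. So the maximum in \eqref{eq:minmax} is never below $\rho$, and it equals $\rho$ at our constants.

\section{Proof of Theorem \ref{thm:upper}}
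We delay the supplies to the start times of an optimal schedule, separate its idle periods from its processing times, and reduce to processing times $p_j\in\{0,w_j\}$. Reductions of this kind are used by \cite{HM22}, who arrive at $p_j=w_j$, and by \cite{BKO}, who arrive at $p_j\in\{0,1\}$ for unit weights. We carry them out together by means of a subadditive function.

Fix an instance $S$, the output $\xo$ of Algorithm \ref{alg} with all its sets and numbers, and the job order $\sigma$ of an optimal schedule. Let $g_i\ge0$ be the length of the idle period immediately before job $\sigma(i)$ in that schedule. Its start times and its cost are
\[
 T_{\sigma(i)}=\sum_{l\le i}g_l+\sum_{l<i}p_{\sigma(l)},\qquad \Gamma(\xp,\xg)=\sum_jw_j(T_j+p_j).
\]
Let $\lambda(i)$ be the least index with $\sum_{l\le\lambda(i)}a_{\sigma(l)}\ge\sum_{l\le i}a_{o(l)}$, and put $R_i=T_{\sigma(\lambda(i))}$. The \emph{auxiliary schedule} runs the jobs in the order $\xo$, as early as possible subject to $o(i)$ not starting before $R_i$. Its cost is
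\[
 \Phi(\xp,\xg)=\sum_{j=1}^nw_{o(j)}\max_{i\le j}\Big(R_i+\sum_{l=i}^jp_{o(l)}\Big).
\]
Since the optimal schedule is feasible, the supplies received by time $R_i$ suffice for $o(1),\dots,o(i)$. Hence
\begin{equation}\label{eq:red}
 f^{\xo}(S)\le\Phi(\xp,\xg),\qquad f^*(S)=\Gamma(\xp,\xg).
\end{equation}

In the next three lemmas, $(\xp,\xg)$ ranges over nonnegative vectors, while $\xw$, $\xa$, $\sigma$ and everything computed by the algorithm stay fixed. We call the schedule with start times $T_j$ the \emph{reference schedule}; it need not be optimal. The function $\Gamma$ is linear. The function $\Phi$ is a positive combination of maxima of linear functions, so it is subadditive and positively homogeneous. We compare it with the linear function
\[
 \Psi(\xp,\xg)=\rho\,\Gamma(\xp,\xg)+\sum_jp_j\big(B_{\kappa(j)}-(\rho-1)W_j+80\rho w_j\big).
\]

Let $X_j$ be the total weight of $j$ and the jobs that follow it in $\xo$, and let $U(t)=\{j\mid T_j>t\}$. We say that the auxiliary schedule \emph{waits in block $k$} at time $t$ if the machine is idle and the next job belongs to $D_k$. In that case put $\omega(t)=\beta_{k-1}$. At all other times put $\omega(t)=0$.

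\begin{lem}\label{lem:wait}
If the auxiliary schedule waits in block $k$ at time $t$, then $a(U(t))>a(F_{k-1})$. Moreover,
\begin{equation}\label{eq:split}
 \Phi(\xp,\xg)\le\sum_jp_jX_j+\rho\int_0^\infty\omega(t)\,dt .
\end{equation}
\end{lem}
\begin{proof}
Let $o(i)\in D_k$ be the next job. Then $t<R_i$, so $U(t)$ contains $\sigma(\lambda(i)),\dots,\sigma(n)$. By the minimality of $\lambda(i)$,
\[
 a(U(t))\ge a(N)-\sum_{l<\lambda(i)}a_{\sigma(l)}>a(N)-\sum_{l\le i}a_{o(l)}\ge a(F_{k-1}).
\]
The cost of a schedule is the integral over time of the weight of its unfinished jobs. This weight is $X_j$ while job $j$ runs. During a wait in block $k$ it is at most $w(F_k)\le\rho\beta_{k-1}$, by Theorem \ref{thm:size}(i).
\end{proof}

\begin{lem}\label{lem:easy}
For all nonnegative $\xp$ and $\xg$,
\[
 \Phi(\xp,\xg)\le\sum_jp_j(W_j+B_{\kappa(j)})+\rho\,\Gamma(\xp,\xg).
\]
In particular $\Phi(\xzero,\xg)\le\Psi(\xzero,\xg)$. Also, $\Gamma(\xw,\xzero)\ge w(N)^2/2$ and $\Phi(\xw,\xzero)\le3\Gamma(\xw,\xzero)$.
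\end{lem}
\begin{proof}
Theorem \ref{thm:size}(ii) gives $X_j\le W_j+B_{\kappa(j)}$. Lemma \ref{lem:wait} and Theorem \ref{thm:cover}(i) give $\omega(t)\le w(U(t))$, and $\int_0^\infty w(U(t))\,dt=\sum_jw_jT_j\le\Gamma(\xp,\xg)$. Now apply \eqref{eq:split}.

The last two claims repeat the closing calculation of the upper bound in \cite{HM22}. When $\xp=\xw$, every schedule without idle time costs $(w(N)^2+\sum_jw_j^2)/2$. All $R_i$ are at most $w(N)$, so waiting adds at most $w(N)^2$.
\end{proof}

The following lemma is the main step.

\begin{lem}\label{lem:ray}
Let $Z=\{l,\dots,n\}$ for some $l\in N$. Let $p^Z_j=w_j$ for $j\in Z$, and $p^Z_j=0$ otherwise. Then $\Phi(\xp^Z,\xzero)\le\Psi(\xp^Z,\xzero)$.
\end{lem}
\begin{proof}
Put $\zeta=w(Z)$ and $A=\sum_{j\in Z}w_jW_j$. The number $A$ is the cost of running $Z$ without idle time, in any order. The reference schedule ends at time $\zeta$, so the auxiliary schedule never waits after $\zeta$. For $0<s<\zeta$ define
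\begin{align*}
 y(s)&=w(U(\zeta-s)\setminus Z), & \mu(s)&=\min\{k\mid w(F_k\cap Z)\ge s\},\\
 H(s)&=w(\{j\in Z\mid w_j>s/80\}), & \nu(s)&=\min\{k\mid w(Z_k)\ge s\}.
\end{align*}
Since $Z_k\subseteq F_{k+1}$ and $w(Z_k\cap Z)=\min\{w(Z_k),\zeta\}$, we have
\begin{equation}\label{eq:munu}
 \mu(s)-1\le\nu(s).
\end{equation}

We first express both sides as integrals. For $j\in Z$ we have $\nu(s)=\kappa(j)$ whenever $W_j-w_j<s<W_j$. This and the definitions of $y$ and $H$ give
\begin{gather*}
 \sum_{j\in Z}w_jB_{\kappa(j)}=\int_0^\zeta B_{\nu(s)}\,ds,\qquad
 \Gamma(\xp^Z,\xzero)=A+\int_0^\zeta y(s)\,ds,\\
 \int_0^\zeta H(s)\,ds\le80\sum_{j\in Z}w_j^2 .
\end{gather*}
Therefore
\[
 \Psi(\xp^Z,\xzero)\ge A+\int_0^\zeta\big(\rho y(s)+\rho H(s)+B_{\nu(s)}\big)\,ds .
\]
By Theorem \ref{thm:size}(ii), the jobs outside $Z$ that follow a job of $Z\cap D_k$ weigh at most $B_{k-1}$. Also, $\mu(s)=k$ on an interval of length $w(Z\cap D_k)$. So \eqref{eq:split} gives
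\begin{equation}\label{eq:phiint}
 \Phi(\xp^Z,\xzero)\le A+\int_0^\zeta\big(B_{\mu(s)-1}+\rho\,\omega(\zeta-s)\big)\,ds .
\end{equation}
It remains to prove $\int_0^\zeta\Delta(s)\,ds\le0$ for the bounded function
\[
 \Delta(s)=\rho\big(\omega(\zeta-s)-y(s)-H(s)\big)+B_{\mu(s)-1}-B_{\nu(s)} .
\]
We prove this separately on each interval $I_h=(\xi\beta_{h-1},\xi\beta_h]\cap(0,\zeta)$.

Fix $h$, write $\beta=\beta_{h-1}$, and let $s\in I_h$. Since $w(Z_{h-1})\le\xi\beta<s$, we have $\nu(s)\ge h$. Suppose that the auxiliary schedule waits in block $k$ at time $\zeta-s$. At least $s$ units of work are unfinished, and they all belong to $F_k$. Thus
\begin{equation}\label{eq:muk}
 \mu(s)\le k .
\end{equation}
Suppose in addition that $k\ge h$. Let $U=U(\zeta-s)$ and $L=\{j\in U\cap Z\mid w_j\le s/80\}$. The reference schedule runs all jobs of $L$ during its last $s$ time units, so $w(L)\le s$. We also have $w(U\setminus L)\le y(s)+H(s)$, and $s/80\le r\xi\beta/80\le\beta_{k-1}/50$ by \eqref{eq:num}. Lemma \ref{lem:wait} and Theorem \ref{thm:cover}(ii) now yield
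\begin{equation}\label{eq:light}
 \omega(\zeta-s)-y(s)-H(s)\le(s-0.8\beta_{k-1})^+ .
\end{equation}

Define $\psi(x)=-\frac34+\rho(x-1.075)^+$. We distinguish three cases for the time $\zeta-s$, using \eqref{eq:num} in each.
\begin{itemize}
\item[(a)] The schedule does not wait, or it waits in a block $k>h$. In the latter event $s\le\xi\beta_h<0.8\beta_{k-1}$, so the right side of \eqref{eq:light} is zero. In both events \eqref{eq:munu} gives
\[
 \Delta(s)\le B_{\mu(s)-1}-B_{\nu(s)}\le0 .
\]
\item[(b)] It waits in a block $k<h$. By \eqref{eq:muk},
\[
 \Delta(s)\le\rho\beta_{h-2}+B_{h-2}-B_h=\Big(\frac\rho r-1-r\Big)\beta\le-\frac34\beta .
\]
\item[(c)] It waits in block $h$. By \eqref{eq:muk}, \eqref{eq:light} and $0.275\rho-r\le-\frac34$,
\[
 \Delta(s)\le\rho(s-0.8\beta)^+-r\beta\le\beta\,\psi(s/\beta).
\]
\end{itemize}
If (c) never occurs in $I_h$, then $\Delta\le0$ on $I_h$ and we are done. Otherwise let $s^*$ be the supremum of the points of $I_h$ where (c) occurs. Then $\Delta(s)\le0$ for $s\in I_h$ with $s>s^*$. For $s<s^*$, the monotonicity of $\mu$ and \eqref{eq:muk} give $\mu(s)\le h$, so the bound in (a) improves to $\Delta(s)\le-r\beta$. Hence $\Delta(s)\le\beta\psi(s/\beta)$ for all $s\in I_h$ with $s<s^*$, and
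\[
 \int_{I_h}\Delta(s)\,ds\le\beta^2\int_\xi^{s^*/\beta}\psi(x)\,dx .
\]
The function $z\mapsto\int_\xi^z\psi(x)\,dx$ is convex and vanishes at $z=\xi$. At $z=r\xi$, by \eqref{eq:num}, it is at most
\[
 -\frac34\cdot0.8+\frac{4.8}2\,(1.575-1.075)^2=0 .
\]
It is therefore nonpositive at $z=s^*/\beta\in[\xi,r\xi]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Return to the vectors $\xp$ and $\xg$ of the instance $S$. We have $\xp=\tau\xw+\xp'$ and
\[
 \xp'=\sum_{l=2}^n\Big(\frac{p_l}{w_l}-\frac{p_{l-1}}{w_{l-1}}\Big)\xp^{\{l,\dots,n\}},
\]
where all coefficients are nonnegative. Subadditivity, Lemmas \ref{lem:easy} and \ref{lem:ray}, and Theorem \ref{thm:size}(iii) give
\[
 \Phi(\xp',\xg)\le\Psi(\xp',\xg)\le\rho\,\Gamma(\xp',\xg)+80\rho\sum_jw_jp_j .
\]
By \eqref{eq:red} and Lemma \ref{lem:easy},
\begin{equation}\label{eq:final}
 f^{\xo}(S)\le3\tau\,\Gamma(\xw,\xzero)+\Phi(\xp',\xg),\qquad f^*(S)=\tau\,\Gamma(\xw,\xzero)+\Gamma(\xp',\xg).
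\end{equation}
Together with $\Gamma(\xw,\xzero)\ge w(N)^2/2$, these relations prove \eqref{eq:upper}.

The ratios $p'_j/w_j$ are nondecreasing in $j$. By Smith's rule, the index order therefore minimizes the total weighted completion time for $\xp'$, so $\sum_jp'_jW_j\le\Gamma(\xp',\xg)$. Lemma \ref{lem:easy} and Theorem \ref{thm:size}(iii) then give $\Phi(\xp',\xg)\le2\rho\,\Gamma(\xp',\xg)$. Hence $f^{\xo}(S)\le2\rho f^*(S)$ by \eqref{eq:final}.

For the variant, round the weights in line \ref{line:knap} down to multiples of $\epsilon\beta_k/n$, and solve the rounded knapsack problem exactly by dynamic programming over the $\lfloor n/\epsilon\rfloor+1$ possible total weights. Then \eqref{eq:knap} still holds, and $w(K_k)\le(1+\epsilon)\beta_k$. Theorems \ref{thm:size}(iii) and \ref{thm:cover} are unaffected. The two weight bounds in Theorem \ref{thm:size}(i) and (ii) grow by at most a factor $1+\epsilon$. They enter the analysis only through the upper bounds on $\Phi$ in \eqref{eq:split}, Lemma \ref{lem:easy} and \eqref{eq:phiint}, so the final bounds grow by at most the same factor. The loop stops at the latest when $\beta_k\ge w(N)$, which takes $O(1+\log(w(N)/\min_jw_j))$ iterations.
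\end{proof}

The argument for the factor $2\rho$ uses neither \eqref{eq:c2} nor Theorem \ref{thm:cover}(ii). If Algorithm \ref{alg} is run with any $r>1$ and $0<\xi\le r$, it gives as a factor the sum of the two sides of \eqref{eq:c1}. For $r=2$ and $\xi=1.7$ this sum is below $8.4$. Thus every job set has an $8.4$-universal order.

\section{Proof of Theorems \ref{thm:lower}, \ref{thm:unit}, and \ref{thm:random}}\label{sec:lower}
One family of job sets serves for all three theorems. Fix $0<\epsilon\le1/2$ and put $\gamma=1+\epsilon$. For a large integer $M$, let $Q=\lceil\gamma^M/\epsilon\rceil$ and $\Lambda=M\ln\gamma$. In this section $O(1)$ is bounded independently of $M$ and of the order. All processing times are 1, and there are two kinds of jobs.
\begin{itemize}
\item \emph{Consumer} $i$, for $0\le i\le M$, has weight $\gamma^{-i}$ and requirement $2^{-i}$.
\item \emph{Filler} $l$, for $1\le l\le Q$, has weight $1/(l(l+1))$ and requirement $2^{-M-1}/Q$.
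\end{itemize}
We have $\sum_jw_jp_j=w(N)=O(1)$. For large $M$ we also have $w(N)\ge1/\epsilon$, so that $w_j\le\epsilon\,w(N)$ for all $j$.

In the instance $\bar S$, the whole resource arrives at time 0. In the instance $S_{i,T}$, an amount $2^{-i}$ arrives at time $T\ge n$ and the rest arrives at time 0.

Given an order $\xo$, call a consumer a \emph{record} if it is heavier than every consumer after it. Number the records from the end of the list, and let $v_1<\dots<v_m=1$ be their weights. Put $v_0=\gamma^{-M-1}$ and $V_k=v_1+\dots+v_k$. For $0\le k<m$, let $x_k$ be $1/(Q+1)$ plus the total weight of the fillers after record $k+1$. Finally, let $Y_i$ be the weight of the shortest final segment of $\xo$ that contains one of the consumers $0,\dots,i$.

\begin{lem}\label{lem:example}
The following hold for every order $\xo$.
\begin{itemize}
\item[(i)] $f^{\xo}(S_{i,T})\ge TY_i$ and $f^*(S_{i,T})\le T\gamma^{-i}+n\,w(N)$.
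\item[(ii)] If $v_k<\gamma^{-i}\le v_{k+1}$, then $V_{k+1}+x_k\le Y_i+\epsilon\gamma^{-i}$.
\item[(iii)] $f^{\xo}(\bar S)\ge\Lambda+\sum_{k=0}^{m-1}v_{k+1}/x_k$.
\item[(iv)] $f^*(\bar S)\le\Lambda+O(1)$.
\end{itemize}
\end{lem}
\begin{proof}
(i) The jobs other than the consumers $0,\dots,i$ require $2^{-i}-2^{-M-1}<2^{-i}$ units in total. So the initial supply does not cover the list up to and including the last of these consumers, and the segment defining $Y_i$ cannot start before $T$. On the other hand, it is feasible to start consumer $i$ at time $T$ and to run all other jobs from time 0.

(ii) The segment defining $Y_i$ begins with record $k+1$. Hence $Y_i\ge V_{k+1}+x_k-1/(Q+1)$, and $1/(Q+1)\le\epsilon\gamma^{-M}\le\epsilon\gamma^{-i}$.

(iii) The fillers have distinct positive integer completion times, so they contribute at least
\[
 \sum_{l=1}^Q\frac l{l(l+1)}\ge\ln\frac{Q+2}2\ge\Lambda .
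\]
Suppose that exactly $h$ fillers precede record $k+1$. The others weigh at least $\sum_{l=h+1}^Q1/(l(l+1))=1/(h+1)-1/(Q+1)$, so $x_k\ge1/(h+1)$. The record completes no earlier than $h+1$, and thus contributes at least $v_{k+1}/x_k$.

(iv) Run both kinds of jobs in index order, merged so that exactly $\min\{i^2,Q\}$ fillers precede consumer $i$. Filler $l$ completes by time $l+1+\sqrt l$, and consumer $i$ by time $i^2+i+1$. The cost is at most
\[
 \sum_{l=1}^Q\big(l^{-1}+l^{-3/2}\big)+\sum_{i\ge0}(i^2+i+1)\gamma^{-i}=\ln Q+O(1)=\Lambda+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\alpha\ge1$. Choose $\epsilon\le\min\{\eta,1/2\}$ with $\gamma(\alpha+\epsilon)\le\rho$. Suppose that an order $\xo$ satisfies $f^{\xo}(S)\le\alpha f^*(S)+c\,w(N)$ for $\bar S$ and for all $S_{i,T}$.

Letting $T\to\infty$ in Lemma \ref{lem:example}(i) gives $Y_i\le\alpha\gamma^{-i}$ for all $i$. For $0\le k<m$, apply Lemma \ref{lem:example}(ii) to the index $i\in\{0,\dots,M\}$ with $\gamma^{-i}=\gamma v_k$. We obtain
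\[
 V_{k+1}+x_k\le(\alpha+\epsilon)\gamma v_k\le\rho v_k .
\]
Since $\ln(v_m/v_0)\ge\Lambda$, Theorem \ref{thm:seq} and Lemma \ref{lem:example}(iii) give $f^{\xo}(\bar S)\ge\rho\Lambda-c_0$. But our supposition and Lemma \ref{lem:example}(iv) give $f^{\xo}(\bar S)\le\alpha\Lambda+O(1)$. This is a contradiction once $M$ exceeds a bound that does not depend on $\xo$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unit}]
Theorem \ref{thm:lower} with $c=0$ and $\eta=1/450$ excludes every $\alpha<\rho$. For the job sets in question, $\sum_jw_jp_j=w(N)$ and $\tau=1/\max_jw_j\ge450/w(N)$. Since $80\rho<381<225(\rho-3)$, the last two terms of \eqref{eq:upper} have a negative sum. So Algorithm \ref{alg} outputs a $\rho$-universal order.
\end{proof}

The randomized bound needs one elementary inequality.

\begin{lem}\label{lem:calc}
$t+\sqrt{t-1}\ge4\ln t$ for all $t\ge1$.
\end{lem}
\begin{proof}
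Put $z=\sqrt{t-1}$ and $\varphi(z)=1+z+z^2-4\ln(1+z^2)$. The derivative of $\varphi$ has the sign of $2z^3+z^2-6z+1$. This cubic has one negative root, one root in $(0,1)$, and one root $z_0\in(1.394,1.395)$. So the minimum of $\varphi$ on $[0,\infty)$ is attained at 0 or at $z_0$. We have $\varphi(0)=1$ and
\[
 \varphi(z_0)\ge1+1.394+1.394^2-4\ln(1+1.395^2)>0.01 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
We may assume $\alpha\ge1$. Since $\alpha<17/5$, we can choose $\epsilon$ so that
\begin{equation}\label{eq:eps}
 \gamma(\alpha+\epsilon)+\frac{\alpha-1}4<4 .
\end{equation}
For an order $\xo$, define
\[
 G(\xo)=\sum_{i=0}^M(\gamma^{i+1}-\gamma^i)(Y_i+\epsilon\gamma^{-i})+\frac14\sum_{k=0}^{m-1}\frac{v_{k+1}}{x_k}.
\]

We first bound $G(\xo)$ from below. Put $t_k=v_{k+1}/v_k$. The coefficients $\gamma^{i+1}-\gamma^i$ with $v_k<\gamma^{-i}\le v_{k+1}$ add up to $1/v_k-1/v_{k+1}$. Exchanging the order of summation and using $v_m=1$, we also have
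\[
 \sum_{k=0}^{m-1}V_{k+1}\Big(\frac1{v_k}-\frac1{v_{k+1}}\Big)=\sum_{k=0}^{m-1}t_k-V_m .
\]
Lemma \ref{lem:example}(ii), the arithmetic-geometric mean inequality and Lemma \ref{lem:calc} now give
\begin{align*}
 G(\xo)&\ge\sum_{k=0}^{m-1}\Big(t_k+(t_k-1)\frac{x_k}{v_{k+1}}+\frac{v_{k+1}}{4x_k}\Big)-V_m\\
 &\ge\sum_{k=0}^{m-1}\big(t_k+\sqrt{t_k-1}\big)-V_m\ge4\ln\frac{v_m}{v_0}-V_m\ge4\Lambda-O(1).
\end{align*}

Suppose that a random order satisfies $\mathbb E[f^{\xo}(S)]\le\alpha f^*(S)+c\,w(N)$ for $\bar S$ and for all $S_{i,T}$. Lemma \ref{lem:example}(i) with $T\to\infty$, and Lemma \ref{lem:example}(iii) and (iv), give
\[
 \mathbb E[Y_i]\le\alpha\gamma^{-i},\qquad \mathbb E\Big[\sum_{k=0}^{m-1}\frac{v_{k+1}}{x_k}\Big]\le(\alpha-1)\Lambda+O(1).
\]
Since $\epsilon\le\gamma\ln\gamma$, it follows that
\begin{align*}
 \mathbb E[G(\xo)]&\le\epsilon(\alpha+\epsilon)(M+1)+\frac{\alpha-1}4\Lambda+O(1)\\
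 &\le\Big(\gamma(\alpha+\epsilon)+\frac{\alpha-1}4\Big)\Lambda+O(1).
\end{align*}
By \eqref{eq:eps}, this contradicts the lower bound on $G(\xo)$ when $M$ is large.
\end{proof}

\end{document}
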